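# IDENTIFYING REGULAR NONLINEAR HAWKES MECHANISMS WITH EXPONENTIAL MEMORY FROM DISCRETE-TIME EVENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event logs often record only how many events of each type fell in each time window. Identifiability theory for Hawkes processes observed in this way relies on linear excitation, which excludes inhibition, saturation, and causes that act jointly. We remove linearity. We study fully observed Hawkes processes in which each type leaves one exponentially decaying trace and each intensity is an unknown positive Lipschitz function of all the traces. We impose a regularity condition at infinity, which does not constrain these functions on any bounded set. We prove that the joint law of the counts, at any fixed window width, determines all the functions and every decay rate that affects them. The cyclic causal graph and the continuous-time mechanism are therefore both identifiable. The proof uses bursts of events followed by silence to steer the unobserved state, so that conditioning does the work of an intervention. A second theorem allows richer memory when the likelihood is analytic and o-minimally definable, and it applies to the neural Hawkes process. We also give an estimator for compact model classes, without a rate of convergence.

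## 1 INTRODUCTION

Causal discovery from event sequences draws on the order in which events occur. When a log stores only counts per window, that order is lost inside each window, and a feedback loop may run many times without leaving a visible lag. The basic question is how much of the continuous-time mechanism survives.

Structural Hawkes Processes address this question when the within-window graph is acyclic (Qiao et al., 2023). The paper on Cyclic Structural Hawkes Processes (C-SHP; Anonymous, 2027) admits cycles. It proves that the count law of one window determines which edges are present in a linear Hawkes process with nonnegative coefficients and a shared exponential decay. Its main tool is the probability generating functional (PGFL) of the Poisson cluster representation.

That representation requires every event to produce offspring independently. It is unavailable when one alarm suppresses another, when a neuron saturates, or when a failure needs two faults at once. Linear criteria can then mislead: Section 3.2 gives a saturating edge that passes the C-SHP test for a self-loop. Identifiability itself also becomes doubtful, because countably many probabilities, each an average over unobserved times, must now determine unknown functions of several variables.

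Our starting point is a difficulty recorded in C-SHP. Its local signatures condition on the *entrance state*, the memory carried into a window, which the counts do not reveal. We show that conditioning on suitable counts can set this state. A large burst consists of many events with unknown times, and their combined trace obeys a law of large numbers. A long silence then shrinks that trace to a chosen size. The obstacle is feedback: the unknown mechanism biases the times inside the burst, so two models may reach different states from the same counts. We overcome this with many bursts, each adding a small increment, and show that the bias can be read from the count law.

The paper makes three contributions.

1. For fully observed processes with one exponential trace per type and positive, Lipschitz, regular responses, the joint count law identifies the responses and all relevant decay rates (Theorem 3). No parametric form, sign restriction, acyclicity, faithfulness, or stability is assumed.
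2. Among point processes whose likelihoods are analytic and definable in $\mathbb R_{\mathrm{an},\exp}$, the counts identify the continuous-time law (Theorem 4). This covers sigmoid and softplus Hawkes processes with several timescales per edge, and the neural Hawkes process.
3. On compact classes of regular models, finitely many pattern frequencies recover the responses to any prescribed accuracy on a bounded set (Theorem 5).

These results use the joint law of successive windows. They therefore do not imply the C-SHP theorem, which needs only one window's marginal law.

## 2 PRELIMINARIES

We choose the time unit so that windows have width one. Since rates and decays are unrestricted, this covers every width. Types are indexed by $[d]=\{1,\dots,d\}$, the $e_i$ are the coordinate vectors, and $|\cdot|$ is the $\ell^1$ norm.

**Definition 1 (Nonlinear Hawkes Model).** A *model* is a pair $(f,\beta)$, where $\beta\in(0,\infty)^d$ and $f:[0,\infty)^d\to(0,\infty)^d$ is Lipschitz, with some constant $L$. The state and intensities are

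$$X_i(t)=e^{-\beta_it}X_i(0)+\int_{(0,t]}e^{-\beta_i(t-s)}\,dN_i(s),\qquad \lambda_j(t)=f_j(X(t-)).\tag{1}$$

The causal graph contains $i\to j$ exactly when the *response* $f_j$ depends on $x_i$. Self-loops and cycles are allowed.

The C-SHP model is the case $f_j(x)=\mu_j+\sum_i\alpha_{ij}x_i$ with equal decays. Write

$$\Lambda=\sum_jf_j,\qquad S_tx=(e^{-\beta_it}x_i)_{i\in[d]}\quad(t\in\mathbb R).$$

The responses grow at most linearly, so $X$ is a nonexplosive Markov process. Given $X(0)$, the likelihood of events $(t_1,i_1),\dots,(t_n,i_n)$, and no others in $(0,T]$, is

$$\prod_{m=1}^nf_{i_m}(X(t_m-))\,\exp\Big\{-\int_0^T\Lambda(X(t))\,dt\Big\}.\tag{2}$$

We observe the count vectors $Y_k=N((k-1,k])$ for $k\ge1$.

Our condition at infinity says roughly that each response behaves like a power or decays rapidly, and that the total rate has a limiting slope. For nonempty $J\subseteq[d]$, let $Q_J$ be the face of the orthant on which $x_i>0$ exactly for $i\in J$.

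**Definition 2 (Regularity).** A point of $Q_J$ is *regular* if it lies in a relatively open box $U\subseteq Q_J$ on which, for each $i\in J$, the following limits hold uniformly as $t\to\infty$.

- **(R1)** For some continuous $g>0$, either $e^{-\gamma t}f_i(S_{-t}y)\to g(y)$ with $\gamma\in\mathbb R$, or $-e^{-\kappa t}\log f_i(S_{-t}y)\to g(y)$ with $\kappa>0$.
- **(R2)** For some continuous $q$ and all $y,\,y+ue_i\in U$,
$$e^{-\beta_it}\big[\Lambda(S_{-t}(y+ue_i))-\Lambda(S_{-t}y)\big]\to\int_0^uq(y+ve_i)\,dv.$$

A model is *regular* if almost every point of each $Q_J$ is regular, with respect to Lebesgue measure on that face.

**Proposition 1 (Regular Models).** *A model is regular, whatever its decays, if each $f_j$ agrees outside some bounded set with one of the following:*

1. *a continuous piecewise affine function $\ell$ with finitely many polyhedral pieces;*
2. *$c_0+c_1\psi(\ell)$, where $\ell$ is as above, $c_0\ge0$, $c_1>0$, and $\psi$ is the logistic or softplus function;*
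3. *a positive continuous function on $[0,\infty]^d$.*

Thus linear models, sigmoid and softplus models with signed weights, and ReLU networks with positive output are regular. So is any positive Lipschitz modification of these on a bounded set. The form taken at infinity need not be known.

**Assumption 1 (Model Specification).** All $d$ types are observed and follow a regular model. The law of $X(0)$ is unknown and has finite moments of all orders.

The empty history $X(0)=0$ is allowed, as is a stationary start with finite moments.

## 3 IDENTIFIABILITY

Counts cannot identify an unrestricted point process. Take two independent Poisson processes $a$ and $b$. In each window holding exactly one event of each type, exchange the labels if necessary so that $a$ comes first. The counts are unchanged, but the types now predict each other. We show that no such ambiguity exists among regular models.

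### 3.1 Count Patterns and Discrete-Time Representation

A *pattern* is a finite sequence $w=(y_1,\dots,y_K)$ of count vectors. Concatenation is written $ww'$, and $\mathbf 0^m$ denotes $m$ empty windows. Let $p_x(w)$ be the probability that the counts begin with $w$ when $X(0)=x$. For an initial law $\rho$, put $p_\rho=\int p_x\,\rho(dx)$.

We use two facts throughout. First, $p_x(w)$ is an integral of (2) over a bounded set of times, with a fixed number of events. It is therefore positive and continuous in $x$. Second, let $\rho^w$ be the conditional law of the state at the end of $w$. The Markov property gives $p_\rho(ww')=p_\rho(w)\,p_{\rho^w}(w')$. Marking a second model with tildes, we obtain

$$p_\rho=\tilde p_{\tilde\rho}\quad\Longrightarrow\quad p_{\rho^w}=\tilde p_{\tilde\rho^w}.\tag{3}$$

If the entrance state could be chosen freely, the mechanism would follow from explicit formulas. Define

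$$\mathcal Rv(x)=v(0)-\frac{d}{ds}\Big|_{s=0}\sum_{k\ge0}\big[v(S_{k+s}x)-v(0)\big].$$

**Theorem 1 (Inversion Given the Entrance State).** *For every model, the quantities*

$$V(x)=\sum_{k\ge0}\log\frac{p_0(\mathbf 0)}{p_{S_kx}(\mathbf 0)},\qquad H_j(x)=\lim_{m\to\infty}\frac{p_x(e_j\mathbf 0^{m-1})}{p_x(\mathbf 0^m)}\tag{4}$$

*exist, and*

$$f_j(x)=e^{V(x+e_j)-V(x)}\,\mathcal RH_j(x).\tag{5}$$

The operator $\mathcal R$ undoes averaging over a window. The exponential factor corrects for selection, since an event changes the probability of the silence that follows it.

### 3.2 Motivating Example

Consider a single saturating edge $a\to b$ with empty history:

$$f_a=1,\qquad f_b=1+G(x_a),\qquad G(u)=\frac{u}{1+u}.$$

**A spurious self-loop.** The C-SHP self-loop signature is the second $z_a$-derivative of the window's log-PGFL at the origin. With $\varphi_s(t)=e^{-\beta_a(t-s)}\mathbf 1_{\{t>s\}}$, it equals

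$$D_a=\int_0^1\!\!\int_0^1\Big[e^{-\int_0^1G(\varphi_s+\varphi_{s'})\,dt}-e^{-\int_0^1[G(\varphi_s)+G(\varphi_{s'})]\,dt}\Big]ds\,ds'.$$

Since $G$ is strictly subadditive, $D_a>0$. The linear criterion reports $a\to a$, although $a$ is a Poisson process.

**Setting the entrance state.** Condition on $n=\lfloor\epsilon e^{\beta_ak}\rfloor$ type-$a$ events in the first window and no other events up to time $k$. Then

$$X_a(k)=e^{-\beta_ak}\sum_{m=1}^ne^{\beta_at_m}.$$

Because $0\le G\le1$, the conditional density of the times is within a factor $e^k$ of the uniform density. Under the uniform density, a fixed deviation of the sample mean has probability exponentially small in $n$. Hence

$$X_a(k)\to\epsilon\,\frac{e^{\beta_a}-1}{\beta_a}$$

in conditional probability. Varying $\epsilon$ selects any value of the trace, and Theorem 1 recovers both responses.

With self-excitation or unbounded rates, the event times need not be nearly uniform. The next theorem handles this case.

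### 3.3 Structural Identifiability

**Theorem 2 (Recovery of Conditional Count Laws).** *If two regular models have the same decays and $p_0=\tilde p_0$, then $p_x=\tilde p_x$ for every $x\in[0,\infty)^d$.*

Thus the observational law determines the outcome of every experiment that sets the entrance state. The same technique deals with unknown decays and gives our main result.

**Theorem 3 (Global Identifiability of the Mechanism).** *Let two processes satisfy Assumption 1, with models $(f,\beta)$ and $(\tilde f,\tilde\beta)$ and possibly different initial laws. If their count sequences $(Y_k)_{k\ge1}$ have the same law, then*

$$f=\tilde f\ \text{ on }[0,\infty)^d,\qquad \beta_i=\tilde\beta_i\ \text{ for every type $i$ with an outgoing edge}.$$

*In particular, their causal graphs coincide, including self-loops and directed cycles.*

A self-loop counts as an outgoing edge. If type $i$ has no outgoing edge, $\beta_i$ has no effect on the events, so exact timestamps could not identify it either.

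### 3.4 Beyond a Single Exponential Trace

Richer memory can be allowed if the likelihood is analytic. Recall that $\mathbb R_{\mathrm{an},\exp}$ is the real field expanded by the exponential function and by analytic functions restricted to compact boxes. Any function composed from these, arithmetic operations, and logarithms is definable in it.

**Definition 3 (Tame Point Process).** Consider a simple, nonexplosive $d$-type point process on $(0,\infty)$. Let $\mathcal L_{\boldsymbol i}(t_1,\dots,t_n;T)$ be the density of having exactly the events $(t_1,i_1),\dots,(t_n,i_n)$ in $(0,T]$. The process is *tame* if, for every $n\ge0$ and $\boldsymbol i\in[d]^n$, this density exists and is real analytic and $\mathbb R_{\mathrm{an},\exp}$-definable on $\{0<t_1<\dots<t_n<T\}$.

**Theorem 4 (Identifiability of Tame Processes).** *If two tame processes assign the same probability to every pattern with at most one event per window, then they have the same continuous-time law.*

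**Proposition 2 (Analytic Recurrent Models).** *Let a nonexplosive process be driven by a state $(\xi,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with a fixed initial value. Between events, let $\xi$ be constant and $\dot z=-B(\xi)z$, where every eigenvalue of $B(\xi)$ is real and positive. Suppose that $B$, the intensities, and the state update for each event type are real analytic on the whole state space. Then the process is tame.*

This covers Hawkes processes started from empty history with a sigmoid or softplus link, where each edge has its own signed finite sum of exponential or Erlang kernels. It also covers the neural Hawkes process of Mei & Eisner (2017). There $\xi$ holds the output gates, decay rates, and target cell values, and $z$ is the deviation of the cells from their targets.

Theorems 3 and 4 each give uniqueness within their own class, and neither class contains the other.

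## 4 ALGORITHM

Let $\Theta$ be a class of regular models that is compact under convergence of $\beta$ and locally uniform convergence of $f$. For example, take a compact family of linear models with positive baselines, and add all nonnegative $L$-Lipschitz perturbations that vanish outside a fixed box. This class is infinite-dimensional.

Fix $M>0$. Define the edge strength $s_{ij}(f)$ as the largest value of $|f_j(x)-f_j(x')|$ over $x,x'\in[0,M]^d$ that differ only in coordinate $i$.

**Algorithm 1: Matching Count Patterns**

**Input:** $R$ independent records from empty history, a finite pattern set $\mathcal W$, and a tolerance $\varepsilon$. Each record is at least as long as every pattern in $\mathcal W$.

1. For each $w\in\mathcal W$, compute the fraction $\hat p(w)$ of records that begin with $w$.
2. Choose $(\hat f,\hat\beta)\in\Theta$ to minimize $\max_{w\in\mathcal W}|p_0(w)-\hat p(w)|$.
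3. Return $\hat f$ and the graph $\{i\to j:s_{ij}(\hat f)>2\varepsilon\}$.

**Theorem 5 (Recovery from Finitely Many Patterns).** *For every such $\Theta$ and all $M,\varepsilon>0$, there are a finite set $\mathcal W$ and a number $\delta>0$ with the following property. For every true model in $\Theta$, with probability at least $1-2|\mathcal W|e^{-2R\delta^2}$,*

$$\max_j\sup_{x\in[0,M]^d}|\hat f_j(x)-f_j(x)|<\varepsilon.$$

*On this event, the returned graph is correct if every true edge has strength at least $4\varepsilon$.*

The proof does not bound $\mathcal W$ or $\delta$. Large bursts followed by long silences are rare, so the required number of records may be very large.

## 5 CONCLUSION

For fully observed regular models with one exponential trace per type, counts at any fixed resolution determine the whole nonlinear mechanism. Among tame processes, they determine the continuous-time law. Identifiability from counts therefore does not depend on a branching structure. We have not determined whether regularity at infinity can be dropped, whether general Lipschitz responses remain identifiable with several traces per type, or what the optimal estimation rates are. Hidden types and responses that reach zero are outside Theorem 3.

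## A RELATED WORK

**Hawkes processes observed through counts.** C-SHP is the closest work. We take from it the focus on the entrance state and on ratios of low-count probabilities. Cheysson & Lang (2022) estimate parametric linear models from the spectrum of the counts. Integrated cumulants, which survive binning, are used for linear models by Achab et al. (2017) and Jung & Lee (2026). Kirchner (2016), Jin & Huang (2025), and Mossel & Sridhar (2026) use windows whose width tends to zero. We know of no earlier theorem identifying nonparametric nonlinear responses at a fixed width.

**Nonlinear point processes.** Brémaud & Massoulié (1996) developed the stability theory. Bonnet et al. (2023) and Sulem et al. (2024) study identifiability and estimation from exact timestamps. Hodara et al. (2018) estimate an unknown rate function from a continuously observed state.

**Aggregation and aliasing.** Gong et al. (2017) identify aggregated linear non-Gaussian autoregressions. The role of complex eigenvalues in aliasing is classical (Phillips, 1973), and Proposition 2 excludes them for the same reason.

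**Proof ideas.** Conditioning on extreme observations is known in econometrics as identification at infinity (Chamberlain, 1986). Observation sequences that reveal a hidden state appear in work on synchronizing finite-state sources (Travers & Crutchfield, 2011). Theorem 4 applies the standard fact that o-minimally definable functions eventually have constant sign.

## B PROOFS OF THE MAIN THEORETICAL RESULTS

### B.1 Proof of Proposition 1

Fix a face $Q_J$. The orbits $S_{-t}y$ leave every bounded set, locally uniformly in $y\in Q_J$, so changes on bounded sets do not matter. Condition (R2) is additive, so we check it for each $f_j$. It holds with $q=0$ whenever $f_j$ stays bounded along the orbits concerned.

In case 3, $f_j(S_{-t}y)$ tends to a positive constant. This gives (R1) with $\gamma=0$, and (R2).

For cases 1 and 2, the restriction of $\ell$ to $Q_J$ is affine on each cell of a finite hyperplane arrangement. Any nonconstant affine function on $Q_J$ satisfies

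$$a\cdot S_{-t}y+a_0=e^{\gamma t}\big(a^*\cdot y+o(1)\big)$$

locally uniformly. Here $\gamma=\max\{\beta_i:a_i\ne0\}$, and $a^*$ retains the entries of $a$ with $\beta_i=\gamma$. Discard the finitely many hyperplanes $a^*\cdot y=0$ arising from the walls of the arrangement and the nonconstant pieces of $\ell$.

Every remaining point has a neighborhood that is eventually carried into a single cell. There $\ell(S_{-t}y)$ is constant or tends to $\pm\infty$ at the displayed rate.

- If it is constant, take $\gamma=0$ and $q=0$.
- If it tends to $+\infty$, an affine or softplus response equals a positive multiple of $\ell$ plus a bounded term. The first alternative of (R1) holds, and (R2) holds with constant $q$. A logistic response tends to a positive constant.
- If it tends to $-\infty$, positivity excludes case 1. The response is bounded and tends to $c_0$, which suffices if $c_0>0$. If $c_0=0$, then $\log\psi(s)=s+O(1)$ gives the second alternative of (R1). □

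### B.2 Proof of Theorem 1

For locally Lipschitz $u$, put $\mathcal Au(x)=\int_0^1u(S_tx)\,dt$. Then

$$\sum_{k\ge0}\big[\mathcal Au(S_{k+s}x)-u(0)\big]=\int_s^\infty[u(S_tx)-u(0)]\,dt,$$

and both sides converge absolutely. Differentiating at $s=0$ gives $\mathcal R\mathcal Au=u$.

Since $-\log p_x(\mathbf 0)=\mathcal A\Lambda(x)$, the first quantity in (4) is

$$V(x)=\int_0^\infty[\Lambda(S_tx)-\Lambda(0)]\,dt.$$

This function is Lipschitz and vanishes at $0$. From state $x$, silence for a time $t$ has probability $\exp\{-t\Lambda(0)-V(x)+V(S_tx)\}$. Apply this before and after one type-$j$ event at time $t\in(0,1]$. With

$$h_j(y)=f_j(y)\,e^{V(y)-V(y+e_j)},$$

we obtain

$$\frac{p_x(e_j\mathbf 0^{m-1})}{p_x(\mathbf 0^m)}=\int_0^1h_j(S_tx)\,e^{V(S_mx+S_{m-t}e_j)-V(S_mx)}\,dt.$$

The last factor tends to one uniformly in $t$. Hence $H_j=\mathcal Ah_j$. Since $h_j$ is locally Lipschitz, $\mathcal RH_j=h_j$, which is (5). □

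### B.3 Proof of Theorem 2

At a regular point $x\in Q_J$, and for $i\in J$, define the growth exponent

$$\gamma_i(x)=\lim_{t\to\infty}t^{-1}\log f_i(S_{-t}x)\in\mathbb R\cup\{-\infty\}.$$

The regular set is open in $Q_J$, and $\gamma_i$ is locally constant on it. One extra event changes $\int_0^1\Lambda(X(t))\,dt$ by at most $L$. Therefore $p_{S_{-k}x}(e_i)/p_{S_{-k}x}(\mathbf 0)$ is within a factor $e^L$ of $\int_0^1f_i(S_{t-k}x)\,dt$, and

$$\gamma_i(x)=\lim_{k\to\infty}\frac1k\log\frac{p_{S_{-k}x}(e_i)}{p_{S_{-k}x}(\mathbf 0)}.\tag{6}$$

Define

$$c_i(\gamma)=\frac{\int_0^1e^{(\beta_i-\gamma)t}\,dt}{\int_0^1e^{-\gamma t}\,dt},\qquad c_i(-\infty)=e^{\beta_i}.$$

These numbers lie in $[1,e^{\beta_i}]$. For $\epsilon>0$ and integers $k>l\ge0$, put

$$r=e^{\beta_ik},\qquad n=\lfloor\epsilon r\rfloor,\qquad w_{k,l}=(ne_i)\,\mathbf 0^{k-l-1}.$$

If the process starts at $S_{-k}x$ and produces $w_{k,l}$, with event times $t_1,\dots,t_n\in(0,1]$, its final state is

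$$S_{-l}\Big(x+\frac nr\,\bar c\,e_i\Big),\qquad \bar c=\frac1n\sum_{m=1}^ne^{\beta_it_m}\in[1,e^{\beta_i}].\tag{7}$$

The first lemma shows that, for small $\epsilon$, the observable exponent (6) nearly determines $\bar c$.

**Lemma 1 (Effect of one burst).** *Let $C\subset Q_J$ be a compact set of regular points, let $i\in J$, and let $\eta>0$. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$ and each fixed $l$,*

$$\sup_{x\in C}\ \Pr\nolimits_{S_{-k}x}\big(|\bar c-c_i(\gamma_i(x))|>\eta\ \big|\ w_{k,l}\big)\longrightarrow0\qquad(k\to\infty).$$

*Proof.* By a finite cover, we may assume that $C$ is a compact subset of one box $U$ from Definition 2. In this proof write $\beta$ for $\beta_i$, and put

$$u(t)=r^{-1}\sum_{m:\,t_m<t}e^{\beta t_m}\in[0,\epsilon e^\beta].$$

Then $X(t-)=S_{t-k}(x+u(t)e_i)$. For small $\epsilon$, all the points $x+u(t)e_i$ lie in a fixed compact subset of $U$. Let $\omega=\omega(\epsilon)$ bound the variation of $q$, $g$, and $\log g$ on that set over distances at most $\epsilon e^\beta$. We can take $\omega\to0$ as $\epsilon\to0$.

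By (2), the randomly ordered event times have conditional density on $(0,1]^n$ proportional to

$$e^{-I}\prod_{m=1}^nf_i\big(S_{t_m-k}(x+u(t_m)e_i)\big),\tag{8}$$

where

$$I=\int_0^{k-l}\big[\Lambda(S_{t-k}(x+u(t)e_i))-\Lambda(S_{t-k}x)\big]\,dt.$$

Every $o(\cdot)$ below refers to $k\to\infty$ with $\epsilon$ fixed. It is uniform in $x\in C$ and in the event times.

*Step 1: the survival factor is almost constant.* Write the integrand of $I$ as $re^{-\beta t}D_k(t)$. The Lipschitz bound gives $|D_k(t)|\le Lu(t)$. For $t$ in any fixed interval $[0,T]$, condition (R2) at time $k-t$ gives

$$|D_k(t)-q(x)u(t)|\le\omega u(t)+o(1).$$

Times $t>T$ contribute $O(re^{-\beta T})$. Moreover,

$$\int_0^\infty re^{-\beta t}u(t)\,dt=\sum_me^{\beta t_m}\frac{e^{-\beta t_m}}\beta=\frac n\beta,$$

whatever the event times are. Letting $k\to\infty$ and then $T\to\infty$ yields

$$|I-q(x)n/\beta|\le\omega n/\beta+o(n).\tag{9}$$

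*Step 2: finite exponent.* Under the first alternative of (R1), the logarithm of the $m$th factor in (8) is within $\omega+o(1)$ of $\gamma(k-t_m)+\log g(x)$. Compare the conditional law with that of independent times having density proportional to $e^{-\gamma t}$. By (9), the ratio of the normalized densities is at most

$$\exp\{2n[\omega(1+1/\beta)+o(1)]\}.$$

Under the independent law, $\bar c$ has mean $c_i(\gamma)$. By Hoeffding's inequality, the probability in the lemma is at most

$$2\exp\big\{-2n\big[\eta^2e^{-2\beta}-\omega(1+1/\beta)-o(1)\big]\big\}.$$

This tends to zero when $\epsilon$ is small enough.

*Step 3: exponent $-\infty$.* Under the second alternative, put

$$\bar a=\frac1n\sum_m(e^{-\kappa t_m}-e^{-\kappa})\ge0.$$

Since $I=O(n)$, the logarithm of (8) equals a constant minus $ne^{\kappa k}[g(x)\bar a+E]$, where $|E|\le\omega+o(1)$.

Choose $A$ with $e^\beta-e^{\beta t}\le A(e^{-\kappa t}-e^{-\kappa})$ on $[0,1]$. Then $|\bar c-e^\beta|>\eta$ forces $\bar a>\eta/A$. On the other hand, $\bar a\le\eta/(2A)$ on a cube $[1-\sigma,1]^n$, where $\sigma>0$ does not depend on $n$. Comparing these two regions bounds the probability by

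$$\sigma^{-n}\exp\Big\{-ne^{\kappa k}\Big[\frac{\eta\min_Cg}{2A}-2\omega-o(1)\Big]\Big\}.$$

This also tends to zero when $\epsilon$ is small enough. □

We now compare two models, whose decays may differ. Call compact sets $K,\tilde K$ *linked* if, for every integer $k\ge0$, there are probability measures $\rho$ on $S_{-k}K$ and $\tilde\rho$ on $\tilde S_{-k}\tilde K$ with $p_\rho=\tilde p_{\tilde\rho}$. Write $x\sim\tilde x$ when the singletons are linked, that is, when

$$p_{S_{-k}x}=\tilde p_{\tilde S_{-k}\tilde x}\qquad\text{for all }k\ge0.$$

By continuity of pattern probabilities, if linked sets shrink to $x$ and $\tilde x$, then $x\sim\tilde x$. In particular, the relation $\sim$ is closed. We track sets because a later burst can heavily reweight a conditional law, but only within its support.

Call the ray $\{x+ye_i:y>0\}$ *good* if almost all its points are regular.

**Lemma 2 (Steering one coordinate).** *Suppose $x\sim\tilde x$ and $x_i=\tilde x_i=0$. Suppose also that the ray from $x$ in direction $e_i$ is good for the first model.*

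*(a) If $\beta_i<\tilde\beta_i$, then $x+ye_i\sim\tilde x$ for all $y\ge0$.*

*(b) If $\beta_i=\tilde\beta_i$ and the corresponding ray from $\tilde x$ is good for the second model, then $x+ye_i\sim\tilde x+ye_i$ for all $y\ge0$.*

*Proof.* Let $Z$ consist of $0$ and all $y>0$ for which $x+ye_i$ is not regular. This set is closed and has measure zero. Put $b=e^{\beta_i}$. Off $Z$, the function

$$c(y)=c_i(\gamma_i(x+ye_i))\in[1,b]$$

is locally constant. Hence

$$\tau(y)=\int_0^y\frac{dv}{c(v)}$$

is a bi-Lipschitz bijection of $[0,\infty)$. Denote its inverse by $y(s)$. In case (b), define the same objects for the second model.

*Step 1: admissible paths.* Fix $s,\eta>0$. Choose $\theta>0$ so that $\{y\in[0,bs]:\operatorname{dist}(y,Z)\le2\theta\}$ has measure at most $\eta$. Next choose an integer $m_*$ so large that $\epsilon=s/m_*$ satisfies $b\epsilon<\theta$ and is small enough for Lemma 1 on

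$$\{x+ye_i:y\in[0,bs],\ \operatorname{dist}(y,Z)\ge\theta\}.$$

In case (b), make these choices work for both models.

For $m\le m_*$, call $0=y_0,y_1,\dots,y_m$ *admissible* if every increment lies in $[\epsilon,b\epsilon]$ and

$$|y_{j+1}-y_j-\epsilon c(y_j)|\le\eta\epsilon\quad\text{whenever }\operatorname{dist}(y_j,Z)>\theta.$$

These conditions are closed, so the endpoints $y_m$ form a compact set $K_m\subseteq[0,bs]$.

If $\operatorname{dist}(y_j,Z)>\theta$, then $c$ is constant on $[y_j,y_{j+1}]$, and the increment of $\tau$ is within $\eta\epsilon$ of $\epsilon$. At any other step, both $\epsilon$ and the increment of $\tau$ lie in $[0,y_{j+1}-y_j]$. Those other steps cover non-overlapping intervals within $2\theta$ of $Z$, so their total length is at most $\eta$. Summing over the steps gives

$$|\tau(y)-s|\le\eta(s+1)\qquad\text{for all }y\in K_{m_*}.\tag{10}$$

*Step 2: bursts preserve linking.* In case (b), define $\tilde K_m$ in the same way. In case (a), put $\tilde K_m=\{0\}$. We claim that $x+K_me_i$ and $\tilde x+\tilde K_me_i$ are linked for every $m\le m_*$. For $m=0$ this is the hypothesis.

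Assume the claim for some $m<m_*$, and fix $l\ge0$. For each $k>l$, take the measures $\rho_k,\tilde\rho_k$ provided by linking at level $k$. Condition both processes on $w_{k,l}$, defined using $\beta_i$. By (3), the two laws of the final state give equal pattern probabilities.

In the first model, the initial state is $S_{-k}(x+ye_i)$ for some $y\in K_m$. Whatever the conditional law of $y$, Lemma 1 shows that $y+\epsilon\bar c\in K_{m+1}$ with probability tending to one. When $y$ is within $\theta$ of $Z$, this needs only $\bar c\in[1,b]$. By (7), the final states stay in a fixed compact set. Since $n/r\to\epsilon$, every weak limit of their laws is supported on $S_{-l}(x+K_{m+1}e_i)$.

In case (b), the same argument applies to the second model. In case (a), its final state is $\tilde S_{-l}(\tilde x+\zeta e_i)$, where

$$0\le\zeta\le ne^{-\tilde\beta_i(k-1)}\longrightarrow0.$$

Pass to a subsequence along which both laws converge. Pattern probabilities are bounded and continuous, so they remain equal in the limit. As $l$ was arbitrary, the claim holds for $m+1$.

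*Step 3: the endpoints agree.* Let $\eta\to0$ in (10). In case (a), we get $x+y(s)e_i\sim\tilde x$ for every $s$, which proves (a). In case (b), we get

$$x+y(s)e_i\sim\tilde x+\tilde y(s)e_i\qquad(s\ge0).$$

For $s$ outside the null set $\tau(Z)\cup\tilde\tau(\tilde Z)$, both points are regular. Since they are linked, (6) shows that their growth exponents are equal. The function $c_i$ depends only on $\beta_i$, so

$$y'(s)=c(y(s))=\tilde c(\tilde y(s))=\tilde y'(s)$$

for almost every $s$. Both functions are Lipschitz and vanish at zero. Thus $y(s)=\tilde y(s)$ for all $s$, which proves (b). □

*Proof of Theorem 2.* Let $E_i$ be the set of states supported on the first $i$ coordinates. We show by induction that $x\sim x$ for all $x\in E_i$. For $E_0=\{0\}$, this is the hypothesis $p_0=\tilde p_0$.

Assume the claim on $E_{i-1}$. By regularity and Fubini's theorem, the ray from $x$ in direction $e_i$ is good in both models for almost every $x\in E_{i-1}$. When $i=1$, this is regularity on $Q_{\{1\}}$. Lemma 2(b) gives the claim on all these rays. Their union is dense in $E_i$ and $\sim$ is closed, so the claim holds on $E_i$. Taking $i=d$ finishes the proof. □

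### B.4 Proof of Theorem 3

*Step 1: silence removes the initial law.* Let $\nu$ be the law of $X(0)$, let $\beta_*=\min_i\beta_i$, and put

$$W_m(x)=e^{m\Lambda(0)}p_x(\mathbf 0^m)=\exp\int_0^m[\Lambda(0)-\Lambda(S_tx)]\,dt.$$

The integrand is at most $\min\{\Lambda(0),L|x|e^{-\beta_*t}\}$. Splitting the integral at $\beta_*^{-1}\log(1+|x|)$ gives

$$W_m(x)\le e^{L/\beta_*}(1+|x|)^{\Lambda(0)/\beta_*},$$

which is $\nu$-integrable. Also $W_m\to e^{-V}>0$. By dominated convergence,

$$\frac{p_\nu(\mathbf 0^mw)}{p_\nu(\mathbf 0^m)}=\frac{\int W_m(x)\,p_{S_mx}(w)\,\nu(dx)}{\int W_m(x)\,\nu(dx)}\longrightarrow p_0(w).$$

Equality of the count laws therefore gives $p_0=\tilde p_0$, that is, $0\sim0$.

*Step 2: a type with unequal decays has no effect.* Suppose the decays differ for some type. After relabeling, and exchanging the models if necessary, assume $\beta_1<\tilde\beta_1$. Lemma 2(a) gives

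$$p_{ye_1}=\tilde p_0=p_0\qquad\text{for all }y\ge0.\tag{11}$$

Now compare the first model with itself, and write $\approx$ for the resulting relation. Let $\pi$ set the first coordinate to zero. Since the flow preserves the first axis, (11) says that $x\approx\pi x$ on $E_1$.

Suppose $x\approx\pi x$ on $E_{i-1}$, where $i\ge2$. Apply Fubini's theorem on $Q_{\{1,\dots,i\}}$ and $Q_{\{2,\dots,i\}}$. For almost every $x\in E_{i-1}$, the rays from $x$ and from $\pi x$ in direction $e_i$ are both good. Lemma 2(b) and closedness extend $x\approx\pi x$ to $E_i$. By induction, $p_x=p_{\pi x}$ for every $x$.

The map $\pi$ commutes with the flow, so $V$, $H_j$, and $\mathcal RH_j$ do not depend on $x_1$. By (5), neither does $f$. Thus type 1 has no outgoing edge in the first model.

Replace $\beta_1$ by $\tilde\beta_1$ in that model. This changes neither $p_0$ nor any value $f(S_{-t}y)$. Regularity is preserved, because the increments in (R2) for $i=1$ are zero. Repeat this step for every type whose decays differ.

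*Step 3: equal decays.* We now have two regular models with the original responses, equal decays, and $p_0=\tilde p_0$. Theorem 2 gives $p_x=\tilde p_x$ for all $x$, and Theorem 1 gives $f=\tilde f$. By Step 2, the original decays differed only at types without outgoing edges. □

### B.5 Proofs of Theorem 4 and Proposition 2

We use two published results. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries & Miller, 1994). In an o-minimal structure, given finitely many definable subsets of $\mathbb R^m$, there is a finite cylindrical cell decomposition of $\mathbb R^m$ in which each subset is a union of cells (van den Dries, 1998, Chapter 3).

Taking the uppermost cell at each level, every such decomposition contains an open cell

$$\{s:s_1>a_1,\ s_2>a_2(s_1),\ \dots,\ s_m>a_m(s_1,\dots,s_{m-1})\}.\tag{12}$$

Each $a_j$ is continuous on the preceding cell or is identically $-\infty$.

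*Proof of Theorem 4.* Fix $n$ and $\boldsymbol i$. Put $D=\mathcal L_{\boldsymbol i}-\tilde{\mathcal L}_{\boldsymbol i}$ on $\Omega=\{0<t_1<\dots<t_n<T\}$. Decompose $\mathbb R^{n+1}$ compatibly with the three subsets of $\Omega$ on which $D$ is positive, negative, or zero. Let $\Gamma$ be the cell (12).

Continuous functions are bounded on compact sets. We can therefore choose integers $k_1<\dots<k_n<K$, successively large enough that

$$[k_1-1,k_1]\times\dots\times[k_n-1,k_n]\times\{K\}\subset\Gamma\cap\Omega.$$

Since $\Gamma$ meets $\Omega$, it lies in one of the three subsets.

Consider the pattern of length $K$ with one type-$i_m$ event in window $k_m$ for each $m$, and no other events. The integral of $D(\,\cdot\,;K)$ over the box is the difference between the two probabilities of this pattern, so it is zero. For $n=0$, this reads $D(K)=0$. Hence $D$ vanishes on the open set $\Gamma$. It is analytic and $\Omega$ is connected, so it vanishes on $\Omega$.

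All the likelihoods therefore agree, and they determine the law on every $(0,T]$. □

*Proof of Proposition 2.* Let $\Lambda(\xi,z)$ be the total intensity. For $\xi$ in a compact set, $\|e^{-B(\xi)s}\|\le Ce^{-cs}$ for some $C,c>0$. A bound of this form also holds on a small complex neighborhood of that set. Define

$$\Phi(\xi,z)=\int_0^\infty\big[\Lambda(\xi,e^{-B(\xi)s}z)-\Lambda(\xi,0)\big]\,ds.$$

A real forward orbit has compact closure, and nearby complex orbits stay close to it. The integral therefore converges uniformly on a complex neighborhood of each real point, so $\Phi$ is real analytic. The integrated intensity over a gap of length $s$ is

$$s\Lambda(\xi,0)+\Phi(\xi,z)-\Phi(\xi,e^{-B(\xi)s}z).$$

Each likelihood is thus a finite composition of analytic maps.

By induction, the states reachable with at most $n$ events lie in a compact set that does not depend on the gaps. Hence $B$, $\Phi$, the intensities, and the updates are needed only on compact boxes, where they are definable. The map $(B,s)\mapsto e^{-Bs}$ is definable on matrices with real spectrum. Indeed, there are finitely many Jordan shapes, and each gives an explicit formula in polynomials and real exponentials. Each likelihood is therefore definable. □

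### B.6 Proof of Theorem 5

A fixed pattern contains a fixed number of events, so the states in (2) stay in a fixed compact set. By dominated convergence, $p_0(w)$ is continuous on $\Theta$.

The pairs in $\Theta^2$ whose responses differ by at least $\varepsilon$ somewhere on $[0,M]^d$ form a compact set. By Theorem 3, each such pair disagrees on the probability of some pattern, and this disagreement is an open condition. Compactness gives a finite set $\mathcal W$ and $\delta>0$ such that every such pair satisfies

$$\max_{w\in\mathcal W}|p_0(w)-\tilde p_0(w)|>2\delta.$$

By Hoeffding's inequality, with probability at least $1-2|\mathcal W|e^{-2R\delta^2}$, all the empirical frequencies are within $\delta$ of their true values. The minimizer's probabilities are then within $2\delta$ of the true ones on $\mathcal W$. Its responses are therefore within less than $\varepsilon$ of the truth on $[0,M]^d$.

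Finally, $|s_{ij}(\hat f)-s_{ij}(f)|<2\varepsilon$ for all $i,j$. An absent edge has estimated strength below $2\varepsilon$, and an edge of strength at least $4\varepsilon$ has estimated strength above $2\varepsilon$. □
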